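\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K}
\newcommand{\G}{\mathbb G}
\newcommand{\bG}{\overline{\mathbb G}}
\newcommand{\dt}{\Delta t}
\newcommand{\ntot}{n_{\rm tot}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Posterior Contraction for Random-Feature Kalman Filtering\\
without Rank or Leverage Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Linghu and Wang proved that the random-feature Kalman filter for the heat
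equation has estimation error of order $r\sigma^2/N_o$. Here $r$ is the rank of
the feature space, $\sigma^2$ is the noise variance, and the number $N_o$ of
observations per step must exceed a leverage constant that is at least $r$. We
prove a non-asymptotic bound for the same filter in which neither rank nor
leverage plays a role. It holds on every finite-dimensional subspace of $H^1$,
in every space dimension $d$, and allows one observation per step. The data come
from the exact PDE and the initial state is unknown. The posterior covariance is
at most $1+\eta$ times that of a filter which observes the whole field after a
short burn-in. Without process noise, the mean-square error at time $T=N\dt$ is
asymptotically
$\frac{\sigma^2}{NN_o}\sum_j 2\lambda_jT/(e^{2\lambda_jT}-1)$, where the
$\lambda_j$ are the Dirichlet eigenvalues. This is the minimax risk, including
the constant. Over a short window $T$, the number of observations needed for the
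covariance bound to hold on all trial spaces has the sharp exponent
$\max\{d/2,d-1\}$ in $1/T$. The proof replaces the leverage hypothesis by an
inequality of Lieb for orthonormal functions.
\end{abstract}

\section{Introduction}

A filter for a time-dependent PDE has to recover a field from a few noisy point
values per time step, using a state of finite dimension. A larger state reduces
the discretization error. This paper asks what a larger state costs
statistically.

Li, Linghu and Wang \cite{LLW} study the question for a Galerkin discretization
of the heat equation on frozen random features. After whitening, the features
form an orthonormal system $\Psi=(\psi_1,\dots,\psi_r)^\top$. Their main result
\cite[Theorem~3.1]{LLW} assumes that each of the $N+1$ analysis times has
\[
N_o\gtrsim L_\star\log(rN/\delta)\quad\text{random sensors},\qquad
L_\star\ge\sup_x|\Psi(x)|^2\ge r .
\]
It bounds the mean-square error by discretization terms plus a multiple of
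$r\sigma^2/N_o$. The data are generated by the discrete model, and the filter is
started at the correct initial coefficients. The two-dimensional heat benchmark
of \cite{LLW} has $N_o=24<r=61$ and so falls outside the theorem, as its authors
point out. It reports a posterior trace of $1.8\times10^{-7}$, while
$r\sigma^2/N_o\approx2.5\times10^{-4}$. They suggest information accumulated
over time as the mechanism in this regime.

Several lines of work bear on this gap. Nickl \cite{Nickl} and Konen and Nickl
\cite{KN} prove Bernstein--von Mises theorems, with a parametric rate at
positive times, for nonlinear parabolic equations on the torus; \cite{KN} also
gives local asymptotic minimaxity. These are limit theorems for the exact
posterior, with smooth initial data and independent space-time design points.
They do not concern a Galerkin filter. Discretization errors of Kalman filters
are studied in \cite{Aalto,HHA}. For finite-dimensional systems, covariance
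bounds through observability Gramians appear in \cite{MT}, and bounds under
random sensor selection in \cite{GCHM,CB}. Wang, Agrawal and Panagou \cite{WAP}
bound the expected Kalman--Bucy covariance by an averaged Riccati equation. In
their discrete model the variance of each measurement grows like $1/\dt$. In
regression, bounded leverage is a standard hypothesis \cite{CDL,HKZ}, and
truncation is known to replace it by moment or small-ball hypotheses on the
basis \cite{KM,Oliveira}. Such hypotheses are hard to verify for whitened random
features, whose mass matrix is nearly singular.

We show that the heat dynamics make every hypothesis of this kind unnecessary.
First, Theorem~\ref{thm:main} compares the posterior covariance, up to a factor
$1+\eta$, with an explicit full-field covariance. Its sampling condition does
not involve the trial space. It covers moving and fixed sensors and allows
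process noise. Second, the theorem bounds the error for data from the exact heat
solution $u^\star$ with unknown initial state. Without process noise, the
estimation term $r\sigma^2/N_o$ becomes
\begin{equation}\label{eq:headline}
(1+o(1))\,\frac{\sigma^2}{NN_o}\sum_{j\ge1}\frac{2\lambda_jT}{e^{2\lambda_jT}-1},
\qquad T=N\dt\ \text{fixed},\quad N\to\infty .
\end{equation}
One randomly relocated sensor is enough, and so are $(\log N)^{d+2}$ fixed ones.
Third, we prove matching lower bounds. No estimator improves on
\eqref{eq:headline}, and the exponent in the sampling condition cannot be
lowered. For $d\ge3$ this exponent is larger than the one obtained by counting
the modes that have not yet decayed.

The new step is a treatment of leverage that works on all trial spaces. The
eigenfunctions of a Galerkin Laplacian may be very large at some points.
However, an inequality of Lieb \cite{Lieb} shows that their spectral function
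obeys the Weyl bound in $L^p$. Thus the leverage of the posterior on trajectories
is large only on a small set. A parabolic energy estimate then shows that
observations falling in this set carry a small fraction of the information, so
the analysis can discard them. Table~\ref{tab:position} compares the result with
the closest work.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{p{0.23\linewidth}p{0.33\linewidth}p{0.35\linewidth}}
\toprule
Prior work & Result & This paper\\
\midrule
Li, Linghu, Wang \cite{LLW} & $r\sigma^2/N_o$, for $N_o\gtrsim L_\star$ and
model-generated data & Rank-free sharp term, $N_o\ge1$, PDE data\\
Nickl; Konen, Nickl \cite{Nickl,KN} & Gaussian limit of the exact posterior,
nonlinear periodic PDEs & Heat equation only, but finite-sample, any trial space,
$H_0^1$ data, fixed sensors\\
Wang et al.\ \cite{WAP} & Averaged Riccati bound in continuous time &
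Discrete time, fixed $\sigma$, high probability, uniform in the trial space\\
\bottomrule
\end{tabular}
\caption{Relation to the closest earlier results.}
\label{tab:position}
\end{table}

Section~\ref{sec:framework} describes the filter and the sensors.
Section~\ref{sec:theory} proves the contraction theorem and its
specializations. Section~\ref{sec:sharp} contains the lower bounds, and
Section~\ref{sec:discussion} discusses the scope of the results.

\section{The Filtering Framework}\label{sec:framework}

The filter is that of \cite{LLW}. We condition throughout on the feature draw.

\subsection{The PDE and the trial space}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. After rescaling space and
time, $|\Omega|=1$ and the diffusivity is $1$. Let $A=-\Delta$ with Dirichlet
conditions, and let $u^\star(t)=e^{-tA}u_0$ with $u_0\in L^2(\Omega)$. We write
$\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$,
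$|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and
$|z|_B^2=z^\top Bz$.

Let $V\subset H^1(\Omega)$ be any subspace of finite dimension $r$, for instance
the span of the retained whitened features. Let
$\Psi=(\psi_1,\dots,\psi_r)^\top$ be an $L^2$-orthonormal basis of $V$, with
stiffness matrix $\K_{ij}=(\nabla\psi_i,\nabla\psi_j)$. The filter is
equivariant under orthogonal changes of basis, so we may assume
\[
\K=\operatorname{diag}(\mu_1,\dots,\mu_r),\qquad 0\le\mu_1\le\dots\le\mu_r .
\]
We call $V$ \emph{conforming} if $V\subset H_0^1(\Omega)$. Let
$\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$ if
$V$ is conforming, and the Neumann eigenvalues otherwise. The min-max principle
gives $\mu_j\ge\lambda_j$, and Weyl's law gives $1+\lambda_j\asymp j^{2/d}$.

\subsection{Time integration and observation}

Let $t_n=n\dt$ for $0\le n\le N$, and $T=t_N$. The implicit-Euler propagator is
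\[
F=f(\K),\qquad f(\lambda)=(1+\lambda\dt)^{-1}.
\]
Since $(1+x/k)^k$ increases with $k$, we have
\begin{equation}\label{eq:smoothing}
f(\lambda)^k\le(1+\lambda t_k/l)^{-l},\qquad k\ge l\ge1 .
\end{equation}
The observations are
\begin{equation}\label{eq:data}
y_{n,i}=u^\star(t_n,X_{n,i})+\varepsilon_{n,i},\qquad 1\le i\le N_o,
\end{equation}
where the $\varepsilon_{n,i}$ are independent $\mathcal N(0,\sigma^2)$ variables,
independent of the sensor positions. Point values refer to fixed Borel
representatives.

\begin{assumption}[Sensors]\label{ass:sensors}
The set $\{0,\dots,N\}$ is partitioned into blocks of at most $b\le N+1$ indices.
For a block $I$ and $i\le N_o$, call $(X_{k,i})_{k\in I}$ a \emph{track}. The
tracks are independent, and each $X_{k,i}$ is uniform on $\Omega$.
\end{assumption}

The case $b=1$ is the design of \cite[Theorem~3.1]{LLW}. The case $b=N+1$
includes sensors that are placed once and never moved.

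\subsection{Kalman recursion}

Put $(H_n)_{ij}=\psi_j(X_{n,i})$. From a deterministic initial mean $\hat z_0^f$
and covariance $P_0^f$, the filter computes
\begin{equation}\label{eq:kalman}
\begin{aligned}
P_n^a&=\bigl((P_n^f)^{-1}+\sigma^{-2}H_n^\top H_n\bigr)^{-1},&
\hat z_n^a&=P_n^a\bigl((P_n^f)^{-1}\hat z_n^f+\sigma^{-2}H_n^\top y_n\bigr),\\
P_{n+1}^f&=FP_n^aF+Q_n,&\hat z_{n+1}^f&=F\hat z_n^a .
\end{aligned}
\end{equation}
The reconstructed field is $\widehat u_n=\Psi^\top\hat z_n^a$.

\begin{assumption}[Covariances]\label{ass:cov}
The matrices $P_0^f$ and $Q_n$ are deterministic. For some $\beta>0$, $q\ge0$
and $s\ge0$ with $s>d/2-1$,
\[
0\prec P_0^f\preceq\beta I,\qquad 0\preceq Q_n\preceq Q(\K),\qquad
Q(\lambda)=\dt\,f(\lambda)^2q_\lambda,\qquad q_\lambda=q(1+\lambda)^{-s}.
\]
If $q=0$ we put $s=d$.
\end{assumption}

The choice $q=0$ corresponds to the deterministic heat equation. For $q>0$,
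$Q(\K)$ is the implicit-Euler covariance of a white-in-time forcing with spatial
covariance $q(I+\K)^{-s}$. Some upper bound on $Q_n$ is needed for a rank-free
result, since the filter ignores all past data as $Q_n\to\infty$. We write
\[
\iota=\frac{N_o}{\sigma^2},\qquad\kappa=\frac{\iota}{\dt},\qquad
\Gamma=1+\kappa T(\beta+qT).
\]
Thus $\iota$ is the information per step and $\kappa$ is the information per
unit time.

\section{Posterior Contraction and Consistency}\label{sec:theory}

Section~\ref{ssec:reference} defines the variances that appear in the bound and
states the sampling condition. Section~\ref{ssec:observation} controls the
information supplied by the sensors. Section~\ref{ssec:risk} adds the
deterministic errors and proves the main theorem, and
Section~\ref{ssec:special} specializes it. Assumptions~\ref{ass:sensors}
and~\ref{ass:cov} are in force throughout.

\subsection{Full-field reference variances}\label{ssec:reference}

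If $H_n^\top H_n$ is replaced by its mean $N_oI$ and $Q_n$ by $Q(\K)$, the modes
decouple. Starting from a flat prior, a mode with eigenvalue $\lambda$ then has
analysis variances
\begin{equation}\label{eq:scalar}
\pi_0(\lambda)=\frac1\iota,\qquad
\pi_{l+1}(\lambda)=\Phi\bigl(f(\lambda)^2\pi_l(\lambda)+Q(\lambda)\bigr),\qquad
\Phi(x)=\frac{x}{1+\iota x}.
\end{equation}
For $q=0$ the solution is
\begin{equation}\label{eq:picirc}
\pi_l^\circ(\lambda)=\frac{\sigma^2}{N_o\sum_{k=0}^l(1+\lambda\dt)^{2k}}
\le\frac{\sigma^2f(\lambda)^l}{N_o(l+1)},
\end{equation}
by the inequality of arithmetic and geometric means. The fixed point
$\pi_\infty(\lambda)$ of \eqref{eq:scalar} is the nonnegative root of
$\kappa x^2+(2\lambda+\lambda^2\dt+\kappa q_\lambda\dt)x=q_\lambda$. Hence
\begin{equation}\label{eq:piinf}
\pi_\infty(\lambda)\le\min\bigl\{\sqrt{q_\lambda/\kappa},\ q_\lambda/(2\lambda)\bigr\}.
\end{equation}

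\begin{lemma}[Scalar bounds]\label{lem:scalar}
Each $\pi_l$ is nonincreasing in $\lambda$, and
$\pi_l\le\min\{\sigma^2/N_o,\ \pi_l^\circ+\pi_\infty\}$.
\end{lemma}

\begin{proof}
The functions $f$ and $Q$ are nonincreasing. The map $\Phi$ is increasing,
subadditive and bounded by $1/\iota$. Each claim follows by induction on $l$.
\end{proof}

Fix an exponent
\begin{equation}\label{eq:a}
a>\tfrac12\max\{d,s\}+(d/2-1)_+ .
\end{equation}
For $s\le d$, and in particular for $q=0$, this says $a>\max\{d/2,d-1\}$.
Constants denoted by $C$ or $C_\star$ in this section depend only on $\Omega$,
$s$ and $a$, unless stated otherwise. They never depend on $V$.

\begin{assumption}[Sampling condition]\label{ass:sampling}
Let $\eta,\delta\in(0,1)$, and let the burn-in length $m$ be an integer with
$d+1\le m\le N/2$. Let $\Lambda$ satisfy
\begin{equation}\label{eq:Lambda}
\Lambda\ge1,\qquad\Lambda t_m\ge1,\qquad\beta\kappa f(\Lambda)^m\le1,\qquad
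q\kappa\le\Lambda^{2+s}.
\end{equation}
With the constant $C_\star$ of Lemma~\ref{lem:gram}, assume
\begin{equation}\label{eq:sampling}
\frac{N_o}{b\,\dt}\ \ge\ C_\star\,\eta^{-2-d/2}\,\Lambda^{1+a}
\log\frac{N_oN\Gamma}{\eta\delta}.
\end{equation}
\end{assumption}

The left side of \eqref{eq:sampling} measures independent sensor placements per
unit time. If $m\ge\log(e+\beta\kappa)$, the inequality $1+2x\ge e^x$ on $[0,1]$
shows that one may take
\begin{equation}\label{eq:Lambda-explicit}
\Lambda=\max\Bigl\{1,\ \frac{2\log(e+\beta\kappa)}{t_m},\ (q\kappa)^{1/(2+s)}\Bigr\}.
\end{equation}

\subsection{Leverage and observation estimates}\label{ssec:observation}

\subsubsection{Spectral function}

The first lemma is a consequence of Lieb's inequality \cite{Lieb}. We give a
direct proof of the form we need, using Rumin's frequency splitting
\cite{Rumin}. Put $p_d=\infty$ for $d\le2$ and $p_d=d/(d-2)$ for $d\ge3$.

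\begin{lemma}[Weyl bound in $L^p$]\label{lem:weyl}
For $1<p<p_d$ there is $C=C(\Omega,p)$ such that, for every $V$ and $\mu\ge1$,
\[
\Bigl\|\sum_{\mu_j\le\mu}\psi_j^2\Bigr\|_{L^p(\Omega)}\le C\mu^{d/2}.
\]
\end{lemma}

\begin{proof}
Let $W=\operatorname{span}\{\psi_j:\mu_j\le\mu\}$, $D=\dim W$ and
$\rho=\sum_{\mu_j\le\mu}\psi_j^2$. Choose $\zeta>0$ with $\zeta\ge d/2-1$ and
$1+1/\zeta>p$. Let $\mathcal E$ be a linear extension operator from $\Omega$ to
$\R^d$ that is bounded on both $L^2$ and $H^1$ \cite[Chapter~VI]{Stein}. For
$v\in W$ we have $\|\nabla v\|^2\le\mu\|v\|^2$, so
\[
\int_{\R^d}(\mu+|\xi|^2)\,|\widehat{\mathcal Ev}(\xi)|^2\,d\xi\le C\mu\|v\|^2 .
\]
For $\omega\ge1$ write $\mathcal Ev=v^-+v^+$, where $v^-$ carries the frequencies
$|\xi|^2\le\omega\mu$. By Plancherel and Cauchy--Schwarz, there is $C_0\ge1$ with
\[
\|v^+\|^2\le\frac{C_0}{\omega}\|v\|^2,\qquad
|v^-(x)|^2\le C\mu\|v\|^2\int_{|\xi|^2\le\omega\mu}\frac{d\xi}{\mu+|\xi|^2}
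\le C_0\mu^{d/2}\omega^\zeta\|v\|^2 .
\]
Let $\rho^\pm=\sum_{\mu_j\le\mu}|\psi_j^\pm|^2$. The number $\rho^-(x)$ is the
squared norm of the linear functional $v\mapsto v^-(x)$ on $W$. Therefore
\[
\rho\le2\rho^-+2\rho^+,\qquad\rho^-\le C_0\mu^{d/2}\omega^\zeta,\qquad
\int_\Omega\rho^+\le C_0D/\omega .
\]
Integrating the first inequality with $\omega=4C_0$ gives
$D\le C\mu^{d/2}+D/2$, so $D\le C\mu^{d/2}$. For every $\omega\ge1$, Markov's
inequality now gives
\[
\bigl|\{\rho>4C_0\mu^{d/2}\omega^\zeta\}\bigr|
\le\bigl|\{\rho^+>C_0\mu^{d/2}\omega^\zeta\}\bigr|\le C\omega^{-1-\zeta}.
\]
So $\mu^{-d/2}\rho$ is bounded in weak $L^{1+1/\zeta}(\Omega)$, and hence in
$L^p(\Omega)$.
\end{proof}

By \eqref{eq:a} we can fix $p$, for the rest of the section, such that
\begin{equation}\label{eq:p}
1+2/d\le p<p_d,\qquad\tfrac12\max\{d,s\}+d/(2p)<a .
\end{equation}
The Gagliardo--Nirenberg inequality reads
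$\|v\|_{L^{2p}}\le C\|v\|_{H^1}^\theta\|v\|^{1-\theta}$, with
$\theta=(p-1)d/(2p)<1$. For $\Lambda\ge1$ it gives
$\|v\|_{L^{2p}}^2\le C\Lambda^\theta(\|v\|^2+\Lambda^{-1}\|\nabla v\|^2)$.
For any function $\rho\ge0$ and any $\ell>0$, the inequalities of H\"older and
Markov then yield
\begin{equation}\label{eq:truncation}
\int_{\{\rho>\ell\}}v^2\le|\{\rho>\ell\}|^{1-1/p}\|v\|_{L^{2p}}^2
\le C\Bigl(\frac{\Lambda^{d/(2p)}\|\rho\|_{L^p}}{\ell}\Bigr)^{p-1}
\bigl(\|v\|^2+\Lambda^{-1}\|\nabla v\|^2\bigr).
\end{equation}

\subsubsection{Leverage of trajectories}

Fix $n$ with $2m\le n\le N$. For $\xi=(\xi_0,\dots,\xi_n)\in(\R^r)^{n+1}$, define
linear maps $B_k$ into $\R^r$ by
\[
B_0\xi=\sqrt\beta\,\xi_0,\qquad B_{k+1}\xi=FB_k\xi+Q(\K)^{1/2}\xi_{k+1}.
\]
If $\xi$ is standard Gaussian, $(B_k\xi)_k$ is the prior trajectory for
$P_0^f=\beta I$ and $Q_k=Q(\K)$. The posterior precision of $\xi$, and the mean
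precision when the first $m$ steps are left out, are
\[
\G=I+\sigma^{-2}\sum_{k=0}^nB_k^\top H_k^\top H_kB_k,\qquad
\bG=I+\iota\sum_{k=m}^nB_k^\top B_k .
\]
The covariance recursion in \eqref{eq:kalman} is monotone in $P_0^f$ and in the
$Q_k$. This gives the first of the bounds
\begin{equation}\label{eq:three}
P_n^a\preceq B_n\G^{-1}B_n^\top,\qquad
B_n\bG^{-1}B_n^\top\preceq\pi_{n-m}(\K),\qquad
\G\succeq I\succeq\Gamma^{-1}\bG .
\end{equation}
For the second, $B_n\bG^{-1}B_n^\top$ is the filtering covariance when each mode
is observed with precision $\iota$ at steps $m,\dots,n$. This filter has diagonal
covariance, at most $1/\iota$ at step $m$, and afterwards follows
\eqref{eq:scalar}. The third bound holds because $\|B_k\|_2^2\le\beta+qT$ and
$\iota N=\kappa T$.

Define the trajectory leverage
\[
\rho_k(x)=\sigma^{-2}\Psi(x)^\top B_k\bG^{-1}B_k^\top\Psi(x).
\]

\begin{lemma}[Leverage and energy]\label{lem:leverage}
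Let $m\ge d+1$ and assume \eqref{eq:Lambda}. Then
\begin{equation}\label{eq:leverage}
\Lambda^{d/(2p)}\|\rho_k\|_{L^p}\le C\Lambda^{1+a}\dt/N_o,\qquad m\le k\le n .
\end{equation}
Moreover, for every $\xi$, the functions $v_k=\Psi^\top B_k\xi$ satisfy
\begin{equation}\label{eq:energy}
\iota\sum_{k=m}^n\bigl(\|v_k\|^2+\Lambda^{-1}\|\nabla v_k\|^2\bigr)
\le2\,\xi^\top\bG\xi .
\end{equation}
\end{lemma}

\begin{proof}
The maps $B_k$ and $\bG$ do not couple different modes. Consider one mode, with
eigenvalue $\lambda$, and write $f=f(\lambda)$ and $Q=Q(\lambda)$. Its trajectory
and its quadratic form are
\[
x_0=\sqrt\beta\,\xi_0,\qquad x_{k+1}=fx_k+Q^{1/2}\xi_{k+1},\qquad
|\xi|_*^2=|\xi|^2+\iota\sum_{l=m}^nx_l^2,
\]
where now $\xi\in\R^{n+1}$. With $S_k(\lambda)=\max\{x_k^2:|\xi|_*\le1\}$ we have
$\rho_k=\sigma^{-2}\sum_jS_k(\mu_j)\psi_j^2$.

\emph{Low modes.} Let $\lambda\le\Lambda$ and $|\xi|_*\le1$. Since $n\ge2m$, some
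$l\in[m,n]$ has $x_l^2\le1/(\iota m)$. Telescoping and Cauchy--Schwarz give
\[
x_k^2\le\frac1{\iota m}+\sum_{l=m}^{n-1}|x_{l+1}+x_l|\,|x_{l+1}-x_l|
\le\frac1{\iota m}+\frac2{\sqrt\iota}\Bigl(\frac{1-f}{\sqrt\iota}+\sqrt Q\Bigr)
\le\frac1{\kappa t_m}+\frac{2\lambda}\kappa+2\sqrt{\frac{q_\lambda}\kappa}.
\]
By \eqref{eq:Lambda}, it follows that
\begin{equation}\label{eq:low}
S_k(\lambda)\le C\,\frac\Lambda\kappa\Bigl(\frac\Lambda{1+\lambda}\Bigr)^{s/2},
\qquad\lambda\le\Lambda .
\end{equation}

\emph{High modes.} Let $\lambda>\Lambda$. We have
$f^2/(1-f^2)\le1/(2\lambda\dt)$ and $\beta f^m\le1/\kappa$. By
\eqref{eq:smoothing}, also $f^m\le(d\Lambda/\lambda)^d$. Since $S_k(\lambda)$ is
at most the prior variance,
\begin{equation}\label{eq:high}
S_k(\lambda)\le\beta f^{2m}+\frac Q{1-f^2}
\le\frac{f^m}\kappa+\frac{q_\lambda}{2\lambda}
\le C\,\frac\Lambda\kappa\Bigl(\frac\Lambda{1+\lambda}\Bigr)^{\min\{d,1+s\}}.
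\end{equation}

\emph{Summation.} By Lemma~\ref{lem:weyl}, the sum of $\psi_j^2$ over
$2^i\le1+\mu_j<2^{i+1}$ has $L^p$ norm at most $C2^{id/2}$. Use \eqref{eq:low},
\eqref{eq:high} and the triangle inequality over $i\ge0$. Because
$\min\{d,1+s\}>d/2$,
\begin{align*}
\|\rho_k\|_{L^p}
&\le\frac{C\Lambda}{\sigma^2\kappa}\Bigl[
\sum_{2^i\le2\Lambda}(\Lambda2^{-i})^{s/2}2^{id/2}
+\sum_{2^i\ge\Lambda/2}(\Lambda2^{-i})^{\min\{d,1+s\}}2^{id/2}\Bigr]\\
&\le\frac{C\dt}{N_o}\,\Lambda^{1+\max\{d,s\}/2}\log(e\Lambda).
\end{align*}
The strict inequality in \eqref{eq:p} absorbs the logarithm. This proves
\eqref{eq:leverage}.

\emph{Energy.} It suffices to show
$\iota(1+\lambda/\Lambda)\sum_{k=m}^nx_k^2\le2|\xi|_*^2$ for each mode. This is
clear for $\lambda\le\Lambda$. For $\lambda>\Lambda$, write
$x_k=\sqrt\beta f^k\xi_0+Q^{1/2}\sum_{l=1}^kf^{k-l}\xi_l$. Young's convolution
inequality and Cauchy--Schwarz give
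\[
\lambda\iota\sum_{k=m}^nx_k^2
\le\lambda\iota\Bigl(\frac{\beta f^{2m}}{1-f^2}+\frac Q{(1-f)^2}\Bigr)|\xi|^2
\le\Bigl(\frac{\beta\kappa f^{2m-2}}2+\frac{\kappa q_\lambda}\lambda\Bigr)|\xi|^2
\le\Bigl(\frac12+\Lambda\Bigr)|\xi|^2 .
\]
Here we used $f/(1-f)=1/(\lambda\dt)$, $2m-2\ge m$ and \eqref{eq:Lambda}. Divide
by $\Lambda$ and add $\iota\sum_{k=m}^nx_k^2$.
\end{proof}

\subsubsection{Empirical Gram}

We use Minsker's intrinsic-dimension Bernstein inequality \cite{Minsker}, in the
form of \cite[Theorem~7.7.1]{Tropp}. Let $Z_\alpha$ be finitely many independent
centered symmetric matrices with $\|Z_\alpha\|_2\le L$ and
$\sum_\alpha\E Z_\alpha^2\preceq\Sigma$. Then, for
$t\ge\|\Sigma\|_2^{1/2}+L/3$,
\begin{equation}\label{eq:bernstein}
\Pr\Bigl[\lambda_{\max}\Bigl(\sum_\alpha Z_\alpha\Bigr)\ge t\Bigr]
\le\frac{4\tr\Sigma}{\|\Sigma\|_2}
\exp\Bigl(-\frac{t^2/2}{\|\Sigma\|_2+Lt/3}\Bigr).
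\end{equation}

\begin{lemma}[Accumulated information]\label{lem:gram}
There is $C_\star$ such that the following holds under
Assumption~\ref{ass:sampling}, with $\epsilon=\eta/10$. For each $n\in[2m,N]$ and
each track $\alpha$ there is an event $\mathcal G_{n,\alpha}$, determined by the
other tracks, such that
\[
\Pr[\mathcal G_{n,\alpha}^c]\le\frac{\epsilon\delta}{N\Gamma},\qquad
\G\succeq(1-3\epsilon)\bG\quad\text{on }\mathcal G_{n,\alpha}.
\]
\end{lemma}

\begin{proof}
Put
\[
\mathcal M=\log\frac{8N_oN^2\Gamma}{\epsilon\delta},\qquad
L=\frac{\epsilon^2}{4\mathcal M},\qquad\ell=\frac Lb .
\]
Let $g_k(x)=\sigma^{-1}\bG^{-1/2}B_k^\top\Psi(x)$, so that $|g_k|^2=\rho_k$. For
the track $\alpha$ with block $I$ and sensor index $i$, set
\[
Y_\alpha=\sum_{k\in I\cap[m,n]}\mathbf 1\{\rho_k(X_{k,i})\le\ell\}\,
g_k(X_{k,i})g_k(X_{k,i})^\top .
\]
These matrices are independent, $0\preceq Y_\alpha\preceq LI$, and
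\begin{equation}\label{eq:drop}
\bG^{-1/2}\G\,\bG^{-1/2}\succeq\bG^{-1}+\sum_\alpha Y_\alpha .
\end{equation}

We first bound the loss from truncation. By orthonormality of $\Psi$,
$\bG^{-1}+N_o\sum_{k=m}^n\int g_kg_k^\top=I$. Let $w$ be a unit vector,
$\xi=\bG^{-1/2}w$ and $v_k=\Psi^\top B_k\xi$. By \eqref{eq:truncation} and
Lemma~\ref{lem:leverage},
\[
w^\top\Bigl(I-\bG^{-1}-\sum_\alpha\E Y_\alpha\Bigr)w
=\iota\sum_{k=m}^n\int_{\{\rho_k>\ell\}}v_k^2
\le C\Bigl(\frac{b\,\dt\,\Lambda^{1+a}\mathcal M}{N_o\epsilon^2}\Bigr)^{p-1}.
\]
By \eqref{eq:sampling}, the last fraction is at most $C\epsilon^{d/2}/C_\star$.
Also $(p-1)d/2\ge1$. For $C_\star$ large enough we conclude that
\begin{equation}\label{eq:mean}
(1-\epsilon)I\preceq\bG^{-1}+\sum_\alpha\E Y_\alpha\preceq I .
\end{equation}

Next let $Z_\alpha=\E Y_\alpha-Y_\alpha$. Then $\|Z_\alpha\|_2\le L$ and
$\sum\E Z_\alpha^2\preceq L\sum\E Y_\alpha$. The matrix $\sum\E Y_\alpha$ has
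norm at most $1$ and trace at most $N_oN\ell\le N_oN$. Raise its top eigenvalue
to $1$ and multiply by $L$. This gives an admissible $\Sigma$ with
$\|\Sigma\|_2=L$ and $\tr\Sigma\le2N_oNL$. Since $\sqrt L+L/3\le\epsilon$,
inequality \eqref{eq:bernstein} gives
\[
\Pr\Bigl[\lambda_{\max}\Bigl(\sum Z_\alpha\Bigr)\ge\epsilon\Bigr]
\le8N_oN\exp\Bigl(-\frac{2\mathcal M}{1+\epsilon/3}\Bigr)
\le\frac{\epsilon\delta}{N\Gamma}.
\]
Define
\[
\mathcal G_{n,\alpha}=\Bigl\{\bG^{-1}+\sum_{\alpha'\ne\alpha}Y_{\alpha'}
\succeq(1-3\epsilon)I\Bigr\}.
\]
By \eqref{eq:mean} and $Y_\alpha\preceq\epsilon I$, this event contains
$\{\lambda_{\max}(\sum Z_{\alpha'})<\epsilon\}$. On it, \eqref{eq:drop} gives the
claim.
\end{proof}

\subsection{Risk decomposition theorem}\label{ssec:risk}

For $z\in\R^r$, the discretization error of the trajectory started at $z$ is
\begin{equation}\label{eq:ek}
e_k=u^\star(t_k)-\Psi^\top F^kz .
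\end{equation}
With the data \eqref{eq:data}, these errors enter the filter at every step.

\subsubsection{Heat Consistency}

For conforming $V$, define its resolution by
\[
h_V=\sup_{\|g\|\le1}\ \inf_{v\in V}\|\nabla(A^{-1}g-v)\| .
\]
The following estimate is of a classical type \cite{Thomee}. We prove it in
Appendix~\ref{app:aux} to show that its constant does not depend on $V$.

\begin{lemma}[Consistency]\label{lem:consistency}
Let $V$ be conforming, $u_0\in H_0^1(\Omega)$ and $z_j=(u_0,\psi_j)$. There is an
absolute constant $C$ such that, for $n\ge1$,
\[
\|e_n\|^2+\frac1n\sum_{k=0}^n\|e_k\|^2
\le\frac{C(h_V^2+\dt)^2}{t_n}\|\nabla u_0\|^2 .
\]
\end{lemma}

\subsubsection{Kalman Error}

The next lemma adds a bias estimate to the variance bound of
\cite[Lemma~3.12]{LLW}. Let $X$ denote the collection of all sensor positions.

\begin{lemma}[Error for misspecified data]\label{lem:kalman}
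For every $z\in\R^r$ and $n\le N$,
\[
\E\bigl[\|\widehat u_n-u^\star(t_n)\|^2\bigm|X\bigr]
\le\tr P_n^a+2\|e_n\|^2+2\|P_n^a\|_2\,J_n,
\]
where
$J_n=|z-\hat z_0^f|_{(P_0^f)^{-1}}^2
+\sigma^{-2}\sum_{k=0}^n\sum_{i=1}^{N_o}e_k(X_{k,i})^2$.
\end{lemma}

\begin{proof}
Condition on $X$. If $\operatorname{Cov}\hat z_k^f\preceq P_k^f$, then by
\eqref{eq:kalman}
\[
\operatorname{Cov}\hat z_k^a\preceq
P_k^a\bigl((P_k^f)^{-1}+\sigma^{-2}H_k^\top H_k\bigr)P_k^a=P_k^a,
\]
and so $\operatorname{Cov}\hat z_{k+1}^f\preceq P_{k+1}^f$. By induction,
$\operatorname{Cov}\hat z_n^a\preceq P_n^a$.

Let $w_k^f$ and $w_k^a$ be the means of $\hat z_k^f-F^kz$ and
$\hat z_k^a-F^kz$, and let $\mathbf e_k=(e_k(X_{k,i}))_i$. Then
$(P_k^a)^{-1}w_k^a=(P_k^f)^{-1}w_k^f+\sigma^{-2}H_k^\top\mathbf e_k$. Take the
inner product with $w_k^a$ and apply Cauchy--Schwarz to get
\[
|w_k^a|_{(P_k^a)^{-1}}^2\le|w_k^f|_{(P_k^f)^{-1}}^2+\sigma^{-2}|\mathbf e_k|^2 .
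\]
Since $w_{k+1}^f=Fw_k^a$ and $P_{k+1}^f\succeq FP_k^aF$, we also have
$|w_{k+1}^f|_{(P_{k+1}^f)^{-1}}\le|w_k^a|_{(P_k^a)^{-1}}$. Iterating gives
$|w_n^a|^2\le\|P_n^a\|_2J_n$. The conditional risk equals
$\tr\operatorname{Cov}\hat z_n^a+\|\Psi^\top w_n^a-e_n\|^2$, and the claim
follows.
\end{proof}

\subsubsection{Main Theorem}

\begin{theorem}[Contraction and consistency on every trial space]\label{thm:main}
Let $V\subset H^1(\Omega)$ be any finite-dimensional space, and let
Assumptions~\ref{ass:sensors}, \ref{ass:cov} and~\ref{ass:sampling} hold. Run the
filter \eqref{eq:kalman} on the data \eqref{eq:data}. Below, $n$ ranges over
$2m\le n\le N$, and expectations are over both sensors and noise.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, simultaneously for all $n$,
\[
P_n^a\preceq(1+\eta)\,\pi_{n-m}(\K),\qquad
\tr P_n^a\le(1+\eta)\sum_{j=1}^r\pi_{n-m}(\lambda_j).
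\]
Both bounds also hold for $\E P_n^a$.
\item[(ii)] For every $z\in\R^r$, with $e_k$ as in \eqref{eq:ek},
\begin{align*}
\E\|\widehat u_n-u^\star(t_n)\|^2\le{}&
(1+\eta)\sum_{j=1}^r\pi_{n-m}(\lambda_j)+2\|e_n\|^2\\
&+4\pi_{n-m}(\lambda_1)\Bigl(|z-\hat z_0^f|_{(P_0^f)^{-1}}^2
+\frac{N_o}{\sigma^2}\sum_{k=0}^n\|e_k\|^2\Bigr).
\end{align*}
\item[(iii)] Let $V$ be conforming, $q=0$, $\hat z_0^f=0$ and $P_0^f=\beta I$.
For every $u_0\in H_0^1(\Omega)$, with an absolute constant $C$,
\begin{align*}
\E\|\widehat u_n-u^\star(t_n)\|^2\le{}&
\frac{(1+\eta)\sigma^2}{N_o}\sum_{j\ge1}
\frac1{\sum_{k=0}^{n-m}(1+\lambda_j\dt)^{2k}}\\
&+\frac{C(h_V^2+\dt)^2}{t_n}\|\nabla u_0\|^2
+\frac{8\sigma^2\|u_0\|^2}{\beta nN_o}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\epsilon=\eta/10$ and
$\chi_{n,\alpha}=(1-3\epsilon)^{-1}+\Gamma\,\mathbf 1_{\mathcal G_{n,\alpha}^c}$.
By \eqref{eq:three} and Lemma~\ref{lem:gram}, for every track $\alpha$,
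\begin{equation}\label{eq:chi}
P_n^a\preceq\chi_{n,\alpha}\,\pi_{n-m}(\K),\qquad
\E\chi_{n,\alpha}\le(1-3\epsilon)^{-1}+\epsilon\le1+\eta .
\end{equation}
Fix one track. A union bound over $n$ gives the matrix bound in (i), and taking
expectations gives the bound on $\E P_n^a$. The trace bounds follow from
$\mu_j\ge\lambda_j$ and Lemma~\ref{lem:scalar}.

For (ii), take expectations in Lemma~\ref{lem:kalman}. The factors $\|P_n^a\|_2$
and $J_n$ are dependent, so we treat each term of $J_n$ separately. If $X_{k,i}$
belongs to the track $\alpha$, it is independent of $\chi_{n,\alpha}$. Hence
\[
\E\bigl[\|P_n^a\|_2\,e_k(X_{k,i})^2\bigr]
\le\pi_{n-m}(\lambda_1)\,\E\chi_{n,\alpha}\,\|e_k\|^2
\le2\pi_{n-m}(\lambda_1)\|e_k\|^2 .
\]
The first term of $J_n$ is deterministic, and \eqref{eq:chi} applies to it
directly.

For (iii), take $z_j=(u_0,\psi_j)$, so that $|z|\le\|u_0\|$. By
\eqref{eq:picirc} and $n\ge2m$,
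$\pi_{n-m}=\pi_{n-m}^\circ\le2\sigma^2/(nN_o)$. Insert this in (ii) and apply
Lemma~\ref{lem:consistency}.
\end{proof}

\begin{remark}[Comparison with the rank-dependent bound]
By Lemma~\ref{lem:scalar}, the trace bound in (i) never exceeds
$(1+\eta)r\sigma^2/N_o$. For $q=0$, \eqref{eq:picirc}, \eqref{eq:smoothing} and
Weyl's law bound it by
\[
C\min\bigl\{r,\ 1+t_n^{-d/2}\bigr\}\,\frac{\sigma^2}{nN_o}.
\]
Also for $q=0$, the terms of (ii) that involve the $e_k$ total at most
$18\max_k\|e_k\|^2$. The approximation and dynamics hypotheses of \cite{LLW}
bound exactly this quantity, by \cite[Lemma~3.9]{LLW}. So the deterministic
terms of \cite[Theorem~3.1]{LLW} are retained, for nonconforming features too.
If the data are generated by $\Psi^\top F^kz$ and $\hat z_0^f=z$, as assumed
there, the bias $w_n^a$ vanishes. The conditional risk is then at most
$\tr P_n^a+\|e_n\|^2$ for every $q$.
\end{remark}

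\subsection{Sensor and feature-family specializations}\label{ssec:special}

With Dirichlet eigenvalues $\lambda_j$, put
\[
\mathcal S(T)=\sum_{j\ge1}\frac{2\lambda_j}{e^{2\lambda_jT}-1},\qquad
\mathcal U_R=\{u_0\in H_0^1(\Omega):\|\nabla u_0\|\le R\}.
\]

\begin{corollary}[One moving sensor, or few fixed sensors]\label{cor:asymptotic}
Fix $T,\sigma,R>0$ and let $N\to\infty$ with $1\le N_o=o(N)$. Suppose that $b=1$
or that $N_o\ge(\log N)^{d+2}$. Take $q=0$, $\hat z_0^f=0$, $P_0^f=NI$, and any
conforming spaces with $h_V^2=O(\dt)$. Then
\[
\sup_{u_0\in\mathcal U_R}\E\|\widehat u_N-u^\star(T)\|^2
\le(1+o(1))\,\frac{\sigma^2\dt}{N_o}\,\mathcal S(T).
\]
\end{corollary}

\begin{proof}
Fix $\eta<1/3$, $\delta=1/2$ and an admissible $a<d$, and put
$m=\lceil\eta N\rceil$. By \eqref{eq:Lambda-explicit}, $\Lambda=O(\log N)$, so
the right side of \eqref{eq:sampling} is $O((\log N)^{2+a})$. The left side is at
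least $N/T$ if $b=1$, and is always at least $N_o/(2T)$. Thus
Theorem~\ref{thm:main}(iii) applies for large $N$. Its last two terms are
$O(N^{-2})=o(1/\kappa)$, uniformly on $\mathcal U_R$. For the first term,
\[
\kappa\,\pi_{N-m}^\circ(\lambda)\longrightarrow
\Bigl(\int_0^{(1-\eta)T}e^{2\lambda t}\,dt\Bigr)^{-1}.
\]
By \eqref{eq:picirc} and \eqref{eq:smoothing}, the left side is at most
$2T^{-1}(1+\lambda T/(2d))^{-d}$, which is summable over the $\lambda_j$. By
dominated convergence, $\kappa$ times the maximal risk has upper limit at most
$(1+\eta)\mathcal S((1-\eta)T)$. Let $\eta\downarrow0$.
\end{proof}

\begin{corollary}[Dirichlet-bubble Gaussian features]
On $\Omega=(0,1)^d$, let $V$ be spanned by $M$ features
$\prod_ix_i(1-x_i)\cos(\omega_j\cdot x+\phi_j)$, with i.i.d.\ nondegenerate
Gaussian frequencies and independent uniform phases. Almost surely $h_V\to0$ as
$M\to\infty$. So for each $N$, every sufficiently large $M$ gives
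$h_V^2\le\dt$, as required in Corollary~\ref{cor:asymptotic}.
\end{corollary}

\begin{proof}
The parameters $(\omega_j,\phi_j)$ are almost surely dense. Hence the closure in
$H_0^1$ of the span of all the features contains the bubble times any
trigonometric polynomial. If $v\in C_c^\infty(\Omega)$, then $v$ divided by the
bubble has a Fourier series that converges in $C^1$. So the closure is all of
$H_0^1$. Since $A^{-1}:L^2\to H_0^1$ is compact, $h_V\to0$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

We test three parts of Theorem~\ref{thm:main} against lower bounds: the risk,
the covariance under process noise, and the sampling condition.

\subsection{The minimax constant}

\begin{proposition}\label{prop:minimax}
Fix $T,\sigma,R>0$ and let $N\to\infty$ under Assumption~\ref{ass:sensors}. With
the infimum over all estimators based on the sensor positions and the data,
\[
\inf_{\widetilde u}\sup_{u_0\in\mathcal U_R}\E\|\widetilde u-u^\star(T)\|^2
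\ge(1-o(1))\,\frac{\sigma^2\dt}{N_o}\,\mathcal S(T).
\]
\end{proposition}

\begin{proof}
Let $\varphi_j$ be orthonormal Dirichlet eigenfunctions and fix $J$. Draw
$u_0=\sum_{j\le J}\vartheta_j\varphi_j$ with independent $\vartheta_j$. Give each
a squared-cosine density on $[-w,w]$, where $w^2=R^2/(J\lambda_J)$. Then
$u_0\in\mathcal U_R$. The density vanishes at $\pm w$ and has finite Fisher
information $I_w$.

The van Trees inequality \cite{GL} says that, given
$y\sim\mathcal N(c+\vartheta_jg,\sigma^2I)$ with known vectors $c$ and $g$, every
estimator of $\vartheta_j$ has Bayes risk at least
$(|g|^2/\sigma^2+I_w)^{-1}$. Apply it conditionally on the sensors and the other
coefficients, with $g_{k,i}=e^{-\lambda_jt_k}\varphi_j(X_{k,i})$, and then use
Jensen's inequality. With Bessel's inequality, the Bayes risk for $u^\star(T)$ is
at least
\[
\sum_{j\le J}\frac{e^{-2\lambda_jT}}{\iota\sum_{k=0}^Ne^{-2\lambda_jt_k}+I_w}.
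\]
Multiplied by $\kappa$, this tends to the $J$th partial sum of $\mathcal S(T)$.
Let $J\to\infty$.
\end{proof}

The filter of Corollary~\ref{cor:asymptotic} is therefore asymptotically
minimax.

\subsection{Process noise}

\begin{proposition}\label{prop:noise}
Let $q>0$, $Q_n=Q(\K)$ and $P_0^f=\beta I$ with $\beta\ge\sqrt{q/\kappa}+q\dt$.
Under the hypotheses of Theorem~\ref{thm:main}, for $2m\le n\le N$,
\[
\pi_\infty(\K)\preceq\E P_n^a\preceq
(1+\eta)\bigl(\pi_\infty(\K)+\pi_{n-m}^\circ(\K)\bigr).
\]
If $s>d-2$, $b=1$, $m=\lfloor N/2\rfloor$, and
$N_o,\sigma,q,\beta,T,\eta,\delta$ are fixed, these hypotheses hold for all
large $N$, for every $V$.
\end{proposition}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}(i) with Lemma~\ref{lem:scalar}. Here
$P_n^a=B_n\G^{-1}B_n^\top$, so operator convexity of the inverse gives
$\E P_n^a\succeq B_n(\E\G)^{-1}B_n^\top$. This matrix is diagonal. Its entries
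are obtained by iterating \eqref{eq:scalar} from $\Phi(\beta)$. By
\eqref{eq:piinf}, $\Phi(\beta)\ge\Phi(f^2\pi_\infty+Q)=\pi_\infty$, and the
iteration preserves this inequality.

If $s>d-2$, then \eqref{eq:a} allows $a<1+s$. By \eqref{eq:Lambda-explicit},
$\Lambda=O(N^{1/(2+s)})$. So the right side of \eqref{eq:sampling} is $o(N)$,
while the left side is $N_oN/T$.
\end{proof}

In this regime $\tr\pi_{N-m}^\circ(\K)=O(1/\kappa)$. Splitting the sum of
\eqref{eq:piinf} at $\lambda=\kappa^{1/(2+s)}$ gives, uniformly in $V$,
\[
\E\tr P_N^a=O\bigl(\kappa^{-(2s+2-d)/(2s+4)}\bigr)\quad(s<d),\qquad
\E\tr P_N^a=O(\kappa^{-1/2})\quad(s>d).
\]
For $d\le2$ every $s$ allowed by Assumption~\ref{ass:cov} satisfies $s>d-2$.
This includes space-time white noise when $d=1$.

\subsection{The sampling exponent}

Let $q=0$, $b=1$, $N=2m$ and $T\le1$, and let $\ntot=(N+1)N_o$ be the total
number of observations. With \eqref{eq:Lambda-explicit}, condition
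\eqref{eq:sampling} asks for $\ntot\gtrsim T^{-a}$ up to logarithms, for any
$a>a_d:=\max\{d/2,d-1\}$. Theorem~\ref{thm:main}(i) then gives
$\|P_N^a\|_2\le4\sigma^2/\ntot$. Below the exponent $a_d$ this fails, whatever
constant replaces $4$.

\begin{proposition}\label{prop:exponent}
For each $K\ge1$ there is $c=c(K,\Omega)>0$ such that, for every $T\le c$, some
conforming $V$ has the following property. If $b=1$, $q=0$, $P_0^f=\beta I$ with
$\beta\ge\sigma^2/c$, and $\ntot\le cT^{-a_d}$, then
\[
\Pr\bigl[\|P_N^a\|_2\ge K\sigma^2/\ntot\bigr]\ge1/2 .
\]
\end{proposition}

\begin{proof}
Let $\epsilon=e^{-2}/(7K)$ and $c\le\epsilon$. In this proof constants may depend
on $\epsilon$. We choose $V$ with $\|\K\|_2\le1/T$, so that
$e^{-1}I\preceq F^k\preceq I$ for $k\le N$. With
$G=\sum_{k=0}^NF^kH_k^\top H_kF^k$ we have
$P_N^a=F^N(\beta^{-1}I+\sigma^{-2}G)^{-1}F^N$, and so
\[
\|P_N^a\|_2\ge\frac{e^{-2}\sigma^2}{\epsilon+\lambda_{\min}(G)} .
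\]
By Markov's inequality it suffices to show
$\E\lambda_{\min}(G)\le3\epsilon\ntot$.

For $d\le2$, let $V$ be spanned by the Dirichlet eigenfunctions with
$\lambda_j\le1/T$. For small $c$, Weyl's law gives $r>\ntot$, so $G$ is singular.

Now let $d\ge3$. Choose $g,\chi\in C_c^\infty((0,1)^d)$ of unit $L^2$ norm as
follows. The function $g$ is constant on a cube $U$ with
$\int_Ug^2\ge1-\epsilon$. The function $\chi$ has mean zero, and $|\chi|\ge1/2$
on a set of measure at least $1-\epsilon$. For a large integer $L$, take
disjoint cubes $\Omega_0,\dots,\Omega_{L^d}\subset\Omega$ of equal side
$\asymp1/L$. Let $g_j$ be the $L^2$-normalized copy of $g$ on $\Omega_j$. Divide
the copy of $U$ in $\Omega_0$ into $L^d$ equal cubes $D_j$, of side
$\asymp L^{-2}$, and let $\chi_j$ be the normalized copy of $\chi$ on $D_j$. Put
\[
\psi_0=g_0,\qquad\psi_j=(1-L^{-2})^{1/2}g_j+L^{-1}\chi_j,\quad1\le j\le L^d .
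\]
The $\psi_j$ with $j\ge1$ have disjoint supports, and $g_0$ is constant on each
$D_j$. So these functions are orthonormal and their gradients are orthogonal.
Also $\|\nabla\psi_j\|^2\le CL^2$. Choose $L\asymp T^{-1/2}$ so that
$\|\K\|_2\le1/T$, and write $F=\operatorname{diag}(f_j)$.

Call a sample point $X_{k,i}$ \emph{isolated} if it is the only one of the
$\ntot$ sample points in some $D_j$, and
$|\chi_j(X_{k,i})|\ge\frac12|D_j|^{-1/2}$. Define $z$ by $z_0=1$ and
\[
z_j=-\frac{f_0^kg_0(X_{k,i})}{f_j^kL^{-1}\chi_j(X_{k,i})}
\quad\text{if $D_j$ contains an isolated point $X_{k,i}$},
\]
with $z_j=0$ otherwise. Then $z_j^2\le CL^dL^2L^{-2d}=CL^{2-d}$ for $j\ge1$.
Since $|z|\ge1$,
\[
\lambda_{\min}(G)\le z^\top Gz
=\sum_{k,i}\Bigl(\sum_jf_j^kz_j\psi_j(X_{k,i})\Bigr)^2 .
\]
Fix one sample point $x=X_{k,i}$. If it is isolated, its term vanishes. If it
lies in $\Omega_0$ and is not isolated, its term is at most $g_0(x)^2$. This case
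contributes at most $2\epsilon+C\ntot L^{-2d}$ in expectation. If
$x\in\Omega_j$ with $j\ge1$, its term is at most $CL^{2-d}g_j(x)^2$, and it
vanishes unless another sample point lies in $D_j$. By independence, these cases
together contribute at most $L^d\cdot CL^{2-d}\cdot\ntot L^{-2d}$ in
expectation. Hence
\[
\E\lambda_{\min}(G)\le\ntot\bigl(2\epsilon+C\ntot L^{2-2d}\bigr)
\le\ntot\bigl(2\epsilon+C\ntot T^{d-1}\bigr)\le3\epsilon\ntot
\]
for small $c$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For the heat equation, the statistical error of the Galerkin Kalman filter is
governed by the spectrum of the PDE and the accumulated information. Adding
features can only decrease $h_V$, and it changes neither the sampling condition
nor the estimation term of Theorem~\ref{thm:main}(iii). In this setting a mass
cutoff is needed only for numerical conditioning and cost.

The results have limits. The constant $C_\star$ has not been evaluated, so we do
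not claim that \eqref{eq:sampling} holds for the parameters of the benchmarks in
\cite{LLW}. Nothing is asserted for the first $2m$ steps.
Proposition~\ref{prop:exponent} concerns the worst trial space, and particular
spaces may need fewer observations. For $q>0$ the covariance bound is sharp, but
we make no such claim for the weight of the discretization error in
Theorem~\ref{thm:main}(ii). Finally, Lemma~\ref{lem:leverage} diagonalizes the
dynamics, so non-self-adjoint generators would need a further argument.

\appendix
\section{Auxiliary Proofs}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:consistency}]
Normalize $\|\nabla u_0\|=1$ and write $h=h_V$. Let $\Pi$ and $R_V$ be the $L^2$
and Ritz projections onto $V$, and let $A_V$ be the operator on $V$ with matrix
$\K$. The Aubin--Nitsche duality argument gives
$\|(I-R_V)v\|\le h\|\nabla(I-R_V)v\|$. Consequently
\[
\|(I-R_V)v\|\le h\|\nabla v\|\quad(v\in H_0^1),\qquad
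\|(I-R_V)v\|\le h^2\|Av\|\quad(v\in D(A)).
\]
Let $U_k=(I+\dt A)^{-k}u_0$ and $W_k=\Psi^\top F^kz$.

\emph{Time error.} Put $\gamma_k(x)=(1+x)^{-k}-e^{-kx}\ge0$. For $x\le1$ we have
$\gamma_1(x)\le x^2/(1+x)$ and $(1+x)^{-1}\le e^{-x/2}$, so
$\gamma_k(x)\le kx^2e^{-kx/2}$. For $x\ge1$ we have $\gamma_k(x)\le2^{-k}$. In
both cases $n\gamma_n(x)^2+\sum_k\gamma_k(x)^2\le Cx$. The spectral theorem, with
$x=\lambda\dt$, gives
\begin{equation}\label{eq:time}
n\|U_n-u^\star(t_n)\|^2+\sum_{k=0}^n\|U_k-u^\star(t_k)\|^2\le C\dt .
\end{equation}

\emph{Averaged space error.} Write $E_k=W_k-U_k=\theta_k+\varrho_k$, where
$\theta_k=W_k-R_VU_k\in V$ and $\varrho_k=(R_V-I)U_k$. The operator
$G=R_VA^{-1}=A_V^{-1}\Pi$ is symmetric and nonnegative on $L^2$, and $GE_0=0$.
The two implicit-Euler recursions give
\begin{equation}\label{eq:erroreq}
G(E_k-E_{k-1})=-\dt\,\theta_k .
\end{equation}
Take the inner product with $E_k$ and sum over $1\le k\le n$. The left side is at
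least $\frac12(GE_n,E_n)\ge0$, so $\sum_k(\theta_k,E_k)\le0$. Expanding
$\|\varrho_k\|^2=\|E_k-\theta_k\|^2$, we obtain
\begin{equation}\label{eq:space}
\sum_{k=1}^n\bigl(\|E_k\|^2+\|\theta_k\|^2\bigr)\le\sum_{k=1}^n\|\varrho_k\|^2
\le h^4\sum_{k\ge1}\|AU_k\|^2\le\frac{h^4}{2\dt}.
\end{equation}
The last step uses $\sum_{k\ge1}f(\lambda)^{2k}\le1/(2\lambda\dt)$. Also
$\|E_0\|\le h$.

\emph{Final space error.} By \eqref{eq:space}, some $l\in[n/2,n]$ has
$\|\theta_l\|^2\le h^4/t_n$. Applying $A_V$ to \eqref{eq:erroreq} gives
\[
(I+\dt A_V)\theta_k=\theta_{k-1}-\Pi(\varrho_k-\varrho_{k-1}).
\]
For $k\ge2$, by \eqref{eq:smoothing},
\[
\|\varrho_k-\varrho_{k-1}\|\le h^2\dt\,\|A^2U_k\|\le Ch^2\dt\,t_k^{-3/2}.
\]
Summing over $l<k\le n$ gives $\|\theta_n\|\le Ch^2t_n^{-1/2}$. Moreover
$\|\varrho_n\|\le h^2\|AU_n\|\le h^2t_n^{-1/2}$. Therefore
\[
\|E_n\|^2+\frac1n\sum_{k=0}^n\|E_k\|^2\le\frac{C(h^4+h^2\dt)}{t_n}.
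\]
Combine this with \eqref{eq:time} divided by $n$.
\end{proof}

\end{document}
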